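# The Price of Minimal Memory in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a quadratic whose Hessian has $k$ large eigenvalues, the Min-AM method of Wei, Bao, Liu and Yang removes their effect in about $k$ iterations while storing one vector pair. We ask how much of this survives for general convex functions, allowing any algorithm that keeps $m$ bits per coordinate. Suppose that the subgradients near the minimizer lie in an unknown $k$-dimensional subspace of $\mathbb{R}^d$, with $d$ polynomially larger than $k$. We determine the whole memory–query tradeoff: up to logarithmic factors, the optimal number of queries at high accuracy is $k^{4/3}/m^{1/3}$ for $m\le k$. Thus minimal memory costs a factor $k^{1/3}$, and the full-memory complexity requires the memory of about $k$ vectors. We also treat strongly convex functions with at most $k$ Hessian eigenvalues above $L$ at each point, whose eigenvectors may vary. For these, the memory of a constant number of vectors suffices for global convergence in $\tilde O(k^2\sqrt{L/\mu})$ queries, with only logarithmic dependence on the large eigenvalues.

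## 1 Introduction

Anderson mixing (AM) [1], limited-memory quasi-Newton methods and bundle methods all store past gradients in order to converge faster. The number of stored vectors is usually chosen by trial. Wei et al. [16] showed that this choice can be avoided on strongly convex quadratics: their Min-AM keeps one vector pair and is essentially equivalent to full-memory Type-I AM. In particular, if all but $k$ eigenvalues lie in $[\mu,L]$, it needs $O(k+\sqrt{L/\mu}\log(1/\epsilon))$ gradients in exact arithmetic, however large the remaining eigenvalues are.

For non-quadratic functions, the accelerated rate in [16] is local, and nonsmooth problems are left open. Two questions remain. Can a method with minimal memory neutralize $k$ stiff directions globally? If so, can it do so as quickly as a method with full memory?

We show that the first answer is yes and the second is no. The contributions are as follows.

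- We introduce *sketched mixing*, which computes mixing weights from short sketches of the gradients and forms the mixed gradient in a second pass. For functions with $k$ hidden directions, it uses $\tilde O(k+k^{4/3}/m^{1/3})$ queries and $m$ bits per coordinate (Theorem 1).
- We prove a matching lower bound for all randomized algorithms, with an exact oracle and no restriction on the queries or on the use of memory (Theorem 3).
- We show that a restarted version with minimal memory converges globally on all strongly convex functions with $k$ outlying eigenvalues, and on their nonsmooth limits. No continuity modulus for the Hessian is needed (Theorem 2).

**Related work.** Woodworth and Srebro [17] asked for the tradeoff between memory and queries in convex optimization. Marsden et al. [10] proved the first superlinear memory lower bound. It was strengthened in [2, 4, 11], and [18] treats feasibility problems. These results concern memory up to about the square of the number of variables. Applied within a $k$-dimensional subspace, they concern $\tilde O(k^2)$ bits, which is less than one vector in our setting. To our knowledge, matching bounds along a whole tradeoff curve were not previously known for nonsmooth convex minimization.

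Liu et al. [9] exploit eigenvalue decay for quadratics and for functions with a Lipschitz Hessian. Lin and Zhang [8] treat functions with $k$ smooth pieces using $k$ cuts. Gladin [6] gives a cutting-plane method that stores gradient directions as it discovers them, and we use the same device inside a sketch.

Our algorithms also build on random embeddings [15], dual random projection [19], accuracy certificates [14] and ball acceleration [3, 12]. The hard function combines Nemirovski's chain [13] with a barrier as in [10]. The additional idea is to mask each link of the chain by a fresh combination of all the barrier vectors. We control the memory by a multi-instance argument of the kind used in cryptography [5].

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\mathcal B_r$ is the ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants. To store a vector *with error* $\nu$ means to store a point within distance $\nu$ of it. For a vector in $\mathbb R^j$ of norm at most $B$, this takes $O(j\log(2+B/\nu))$ bits. The symbols $\tilde O,\tilde\Theta$ hide powers of the word length $b$ specified in each theorem. They hide no dependence on $d$.

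## 2 The memory-limited setting

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$, minimum value $f^*$ and a minimizer $x^*\in\mathcal B_1$. A query at $z$ returns $f(z)$ and $g(z)$, where $g$ is a fixed selection of subgradients. We write $\ell_z(x)=f(z)+g(z)^{\mathrm T}(x-z)$.

As in [10, 17], an algorithm of *memory size* $m$ retains a state of $M=md$ bits between queries. Each query, and the output, is an arbitrary measurable function of the time, the state and a read-only random seed. The next state may also depend on the exact answer. The algorithm must succeed with probability at least $2/3$ for every admissible $f$ and $g$. Keeping $j$ vectors of $b$-bit numbers corresponds to $m=jb$, so *minimal memory* means $m=O(b)$.

**Definition 1.** For $R\ge10$, the class $\mathcal L(k,R)$ consists of the functions whose subgradients at points of $\mathcal B_R$ have norm at most $1$ and lie in an unknown subspace $\mathcal U$ of dimension at most $k$.

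**Definition 2.** For $0<\mu\le L\le\Lambda$, the class $\mathcal S(k,\mu,L,\Lambda)$ consists of the functions $f$ with two properties:

1. Every subgradient at $x$ has norm at most $\Lambda(1+\|x\|)$.
2. $f$ is a pointwise limit of $\mu$-strongly convex $C^2$ functions whose Hessians have at most $k$ eigenvalues above $L$ at each point.

In Definition 2, the stiff directions may change from point to point, and $f$ may be nonsmooth along them.

## 3 The sketched mixing methods

### 3.1 The basic sketched mixing step

Let $Q\in\mathbb R^{d\times p}$ have orthonormal columns, and put $\varphi=p/d$. Given $x,v\in\mathbb R^d$ and $\rho>0$, one step searches the set
$$Z=\{y+\rho Qw:\ y\in[x,v],\ \|w\|\le1\}.$$
Only $Q^{\mathrm T}g$ and $g^{\mathrm T}(v-x)$ matter on $Z$, so the history can be stored in dimension $p$.

**Assumption 1.** For an integer $n$ and positive numbers $G,\iota,h$, there is a subspace $V$ of dimension at most $n$ such that
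$$\|g(z)\|\le G,\qquad \operatorname{dist}(g(z),V)\le\iota\,\big(f(x)-\ell_z(x)+h\big)\qquad(z\in Z).$$
The quantities $n,G,\rho,\|x\|,\|v\|,|f(x)|,1/h,1/\iota$ are at most $2^{O(b)}$.

**Algorithm 1 (basic sketched mixing).** Set $n'=\lceil Cnb\rceil$ and $\Xi_1=\Xi=[0,1]\times\{\zeta\in\mathbb R^{n'}:\|\zeta\|\le1\}$. Query $x$ and store some $\tilde f\in[f(x),f(x)+h]$. At all times, $E\in\mathbb R^{p\times n'}$ denotes the Gram–Schmidt basis of the stored sketches, followed by zero columns.

For $t=1,\dots,\lceil Cn'b\rceil$:

1. Let $\xi_t=(\tau_t,\zeta_t)$ be the centroid of $\Xi_t$. Query $z_t=x+\tau_t(v-x)+\rho QE\zeta_t$, and write $g_t=g(z_t)$.
2. Put $D_t=\tilde f-\ell_{z_t}(x)+h$ and $s_t=Q^{\mathrm T}g_t/D_t$. If $\operatorname{dist}(s_t,\operatorname{range}E)>7\iota$, store the sketch $s_t$ with error $\iota$ and update $E$.
3. Store $(g_t^{\mathrm T}(v-x),\ \rho E^{\mathrm T}Q^{\mathrm T}g_t)$ with error $h/3$, keeping its zero entries, and call the result $a_t$. Leave the loop if $a_t=0$. Otherwise put $\Xi_{t+1}=\{\xi\in\Xi_t:a_t^{\mathrm T}(\xi-\xi_t)\le0\}$.

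Next, choose convex weights $\alpha_t$ such that
$$\sum\nolimits_t\alpha_ta_t^{\mathrm T}(\xi-\xi_t)\ge-h\qquad(\xi\in\Xi).\tag{1}$$
Query the points $z_t$ again, and accumulate a vector $\hat g$ within distance $h$ of $\bar g=\sum_t\alpha_tg_t$. Return $\hat g$ and $z^+=\sum_t\alpha_tz_t$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 is well defined. It uses $O(nb^2)$ queries and $O(npb^2+n^2b^4+db)$ bits. With $\ell=\sum_t\alpha_t\ell_{z_t}$ and $D=f(x)-\ell(x)\ge0$,*
$$f(z^+)\le\min\{\ell(x),\ell(v)\}-\rho\|Q^{\mathrm T}\bar g\|+2h+7\rho\iota(D+2h).\tag{2}$$

The proof is in Appendix A.

We draw $Q$ uniformly at random, using the seed. The standard subspace form of the Johnson–Lindenstrauss lemma states that, for a fixed subspace $V$ and $p\ge C\dim V$, with probability at least $1-2\exp(-cp)$,
$$0.9\,\varphi\|u\|^2\le\|Q^{\mathrm T}u\|^2\le1.1\,\varphi\|u\|^2\qquad(u\in V).\tag{3}$$
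A search of radius $\rho$ in the sketch therefore acts like a search of radius $\rho\sqrt\varphi$ in the full space.

### 3.2 The accelerated sketched mixing

Put $r=\rho\sqrt\varphi/3$, and start from $x=v=0$ and $A=1/G$. Each iteration calls Algorithm 1 and sets
$$a=\min\{A,\sqrt{Ar/\|\hat g\|}\},\qquad v^+=v-a\hat g,\qquad A^+=A+a.\tag{4}$$
Taking $x^+=z^+$ could carry the iterates out of $\mathcal B_R$. We therefore write $z^+=y+\rho Qw$, using the averaged parameters from Algorithm 1, and replace the long step by a short one:
$$x^+=y-\rho\sqrt\varphi\;\hat g/\|\hat g\|.\tag{5}$$

**Theorem 1.** *Let $10\le R\le\sqrt k$, $0<\epsilon\le1/2$ and $b=\lceil\log_2(k/\epsilon)\rceil$. Suppose that $d\ge k^2b^5$ and $m\ge Cb$. For every $f\in\mathcal L(k,R)$, accelerated sketched mixing with memory size $m$ finds $\hat x$ with $f(\hat x)-f^*\le\epsilon$ using*
$$\tilde O\Big(k\max\Big\{1,\Big(\frac{k}{mR^2}\Big)^{1/3}\Big\}\Big)$$
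*queries.*

The parameters and the proof are in Appendix B.

### 3.3 The restarted sketched mixing

A function in $\mathcal S(k,\mu,L,\Lambda)$ need not have a fixed stiff subspace. However, a volume argument shows that Assumption 1 holds at every point with $n=\tilde O(k)$. We use (4) with $x^+=z^+$, draw a new $Q$ in each iteration, and restart whenever the bound on the distance to $x^*$ has been halved.

**Theorem 2.** *Let $k\ge1$, $0<\epsilon\le1/2$ and $b=\lceil\log_2(2k\Lambda/(\mu\epsilon))\rceil$. Suppose that $d\ge k^2b^5$ and $m\ge Cb$. For every $f\in\mathcal S(k,\mu,L,\Lambda)$, restarted sketched mixing with memory size $m$ finds $\hat x$ with $f(\hat x)-f^*\le\epsilon\mu$ using*
$$\tilde O\Big(k^{3/2}\sqrt{L/\mu}\,\max\{1,\sqrt{k/m}\}\Big)$$
*queries. In particular, $\tilde O(k^2\sqrt{L/\mu})$ queries suffice with minimal memory.*

The proof is in Appendix C.

**Remark 1.** Nesterov's method uses comparable memory. Its guarantee requires a $\Lambda$-Lipschitz gradient and grows like $\sqrt{\Lambda/\mu}$. In Theorem 2, $\Lambda$ enters only through logarithms.

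### 3.4 The lower bound and the choice of memory size

**Theorem 3.** *Let $k\ge C$, $d\ge k^5$, $10\le R\le\sqrt k$, $m\ge1$ and $\epsilon\le k^{-6}$. Every randomized algorithm of memory size $m$ that attains $f(\hat x)-f^*\le\epsilon$ on $\mathcal L(k,R)$ needs at least*
$$c\,k\max\Big\{1,\Big(\frac{k}{mR^2}\Big)^{1/3}\Big\}$$
*queries. The same bound with $R=10$ holds for attaining $f(\hat x)-f^*\le\mu$ on $\mathcal S(k,\mu,2\mu,k^5\mu)$.*

The proof is in Appendix D.

**Corollary 1.** *Under the hypotheses of Theorems 1 and 3, the optimal query complexity on $\mathcal L(k,10)$ is*
$$\tilde\Theta\big(k+k^{4/3}/m^{1/3}\big).$$
*It is $\tilde\Theta(k^{4/3})$ with minimal memory. The least memory size that permits $\tilde O(k)$ queries is $\tilde\Theta(k)$.*

**Remark 2.** The penalty disappears once $R\ge\sqrt{k/m}$. A quadratic has the same Hessian everywhere, so its low-rank structure extends over every ball. This is consistent with the absence of a penalty in [16].

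## 4 Conclusion

The equivalence between minimal and full memory on quadratics does not extend to general convex functions. With $k$ hidden directions near the minimizer, reducing the memory size from $k$ to $m$ multiplies the optimal number of queries by $(k/m)^{1/3}$, up to logarithms. Minimal memory nevertheless suffices to remove the polynomial dependence on $k$ outlying eigenvalues, globally and for varying eigenvectors.

## References

[1] D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12:547–560, 1965.

[2] M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *COLT*, 2023.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[4] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

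[5] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

[6] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

[8] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[9] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[10] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[11] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

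[12] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23:1092–1125, 2013.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

[14] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35:52–78, 2010.

[15] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 55:361–387, 2016.

[16] F. Wei, C. Bao, Y. Liu, and G. Yang. A variant of Anderson mixing with minimal memory size. *NeurIPS*, 2022.

[17] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

[18] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

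[19] L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.

## A Details of the basic step

*Proof of Proposition 1.*

**Number of sketches.** Every stored sketch has norm at most $B=G/h+\iota$ and lies within $2\iota$ of $Q^{\mathrm T}V$. Its distance from the span of its predecessors exceeds $6\iota$.

Suppose that $n'\ge2n$ sketches were stored, and regard them as the columns of a matrix. The product of its singular values would exceed $(6\iota)^{n'}$. The $n$ largest singular values are at most $\sqrt{n'}B$. The squares of the others sum to at most $4\iota^2n'$, so their geometric mean is at most $3\iota$. Hence
$$2^{n'}<\big(\sqrt{n'}B/(3\iota)\big)^n,$$
which is false for $n'=\lceil Cnb\rceil$. Thus $E$ never runs out of columns.

**Existence of the weights.** Grünbaum's theorem [7] states that a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

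Let $H=2^{O(b)}$ bound the oscillation of each $a_t^{\mathrm T}\xi$ on $\Xi$. Suppose that some $\xi\in\Xi$ satisfied $a_t^{\mathrm T}(\xi_t-\xi)>h$ for all $t$. Then no $a_t$ vanishes. With $\theta=h/(h+H)$, the set $(1-\theta)\xi+\theta\Xi$ survives every cut. Its relative volume is $\theta^{n'+1}$, which is impossible after $\lceil Cn'b\rceil$ cuts. The minimax theorem now gives (1).

**Proof of (2).** The body $\Xi_t$ is symmetric in each coordinate corresponding to a zero column of $E$, so these coordinates of $\zeta_t$ vanish. Consequently $z_t$ is unchanged if it is recomputed with the final matrix $E$.

Let $E_t$ be the matrix used in $a_t$. For $z=x+\tau(v-x)+\rho Qw\in Z$, put $\xi=(\tau,E^{\mathrm T}w)\in\Xi$. Since $\Xi$ has diameter below $3$,
$$\begin{aligned}\ell_{z_t}(z)&\ge f(z_t)+a_t^{\mathrm T}(\xi-\xi_t)-h+\rho\,w^{\mathrm T}(I-E_tE_t^{\mathrm T})Q^{\mathrm T}g_t\\&\ge f(z_t)+a_t^{\mathrm T}(\xi-\xi_t)-h-7\rho\iota D_t.\end{aligned}$$
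Average with the weights $\alpha_t$. Use (1), convexity of $f$, and $\sum_t\alpha_tD_t\le D+2h$. Minimizing over $z\in Z$ gives (2).

**Cost.** The two passes take $O(n'b)$ queries. The sketches occupy $O(n'pb)$ bits, and the cuts occupy $O(n'^2b^2)$ bits. Centroids, query points and weights are recomputed from these data. The vectors $x,v$ and the running sum for $\hat g$ occupy $O(db)$ bits. ∎

## B Details of the accelerated method

### B.1 An acceleration lemma

Fix an iteration limit $N\ge2$. In (4), store $v^+$ with error $1/(4N)$, and round $A^+$ down with relative error at most $1/N$. Stop when $A\ge4/\epsilon$.

**Lemma 1.** *Suppose that $h\le\epsilon/(80N)$, $G/\epsilon\le2^{O(b)}$ and $\min\{N,rN^{3/2}\}\ge Cb$. Let $\Delta\ge0$ be a quantity that is initially at most $G$. Assume that, whenever $\|v-x^*\|\le3$, an iteration gives*
$$\Delta^+\le(1-\alpha)\Delta+\alpha\big(\ell(v)-f^*\big)-r\|\bar g\|+4h\qquad(0\le\alpha\le\tfrac12),\tag{6}$$
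*where $r\le1$. Then $\|v-x^*\|\le3$ throughout, and the method stops within $N$ iterations with $\Delta\le\epsilon$.*

*Proof.* We have $\ell(v)-f^*\le\bar g^{\mathrm T}(v-x^*)$ and $\|\hat g-\bar g\|\le h$. Hence
$$\Delta^+\le(1-\alpha)\Delta+\alpha\hat g^{\mathrm T}(v-x^*)-r\|\hat g\|+10h.$$
Let $\Psi=A\Delta+\frac12\|v-x^*\|^2$, so that initially $\Psi\le3/2$. Put $s=a\|\hat g\|$, and note that $s^2\le Ar\|\hat g\|$. Taking $\alpha=a/(A+a)$, we obtain before rounding
$$\Psi^+\le\Psi-(A+a)r\|\hat g\|+\tfrac12s^2+10(A+a)h\le\Psi-\tfrac12s^2+1/N.$$
Rounding adds at most another $1/N$. By induction, $\Psi+\frac12\sum s^2\le7/2$ during the first $N$ iterations. This gives the bound on $v$, and it gives $\Delta\le\epsilon$ at termination.

Suppose that the method has not stopped after $N$ iterations. At least half of them have $s\le4/\sqrt N$. In every iteration, $a/A$ equals either $1$ or $r/s$. Therefore
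$$\ln(GA)\ge\tfrac N4\min\{1,r\sqrt N/4\}-2\ge\ln(4G/\epsilon),$$
a contradiction. ∎

### B.2 Proof of Theorem 1

Choose
$$p=\min\Big\{d,\Big\lfloor\frac{cmd}{kb^3}\Big\rfloor\Big\},\quad \rho=\min\Big\{\frac R{10},\frac{c}{b^2\sqrt\varphi}\Big\},\quad N=\big\lceil(Cb/r)^{2/3}\big\rceil,\tag{7}$$
together with $h=r\epsilon/1200$, $\iota=h/(40R^2)$, $n=k$ and $G=1$. With a small enough constant in $\rho$, we have $6Nr\le1$, and the numerical hypotheses of Lemma 1 hold.

Use a single $Q$, and condition on (3) for $V=\mathcal U$. Store $x^+$ in (5) with error $\rho\sqrt\varphi/100$. Let $z$ be the latest point returned by Algorithm 1, initially $0$, and put $\Delta=f(z)-f^*$. The method outputs $z$. We maintain the invariant
$$f(x+\rho Qw')=f(z)\quad\text{for some }\|w'\|\le1/2.\tag{8}$$
The algorithm does not need to know $w'$.

While $\|v-x^*\|\le3$, update (5) gives $\|x^+\|\le\max\{\|x\|,4\}+6r$. Thus $\|x\|\le5$ and $Z\subset\mathcal B_R$. Assumption 1 holds with $V=\mathcal U$, and $D\le4R$. Writing $q=Q^{\mathrm T}\bar g$, we obtain from (2)
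$$f(z^+)\le\min\{\ell(x),\ell(v)\}-\rho\|q\|+3h.\tag{9}$$
By (8), $\ell(x)\le f(z)+\rho\|q\|/2$. By (3), $\rho\|q\|/2\ge r\|\bar g\|$. These inequalities give (6).

If $\|\hat g\|\le\epsilon/4$, then (9) yields $f(z^+)-f^*\le3\|\bar g\|+3h\le\epsilon$, and we stop at once. Otherwise $\|\bar g\|\ge\epsilon/5$ and $\rho\|q\|\ge r\epsilon/2$. It remains to restore (8) in this case.

Since $f(z^+)\ge\ell(y)+\rho q^{\mathrm T}w$, inequality (9) implies
$$\Big\|w+\frac q{\|q\|}\Big\|^2\le2+\frac{2q^{\mathrm T}w}{\|q\|}\le\frac{6h}{\rho\|q\|}\le0.01.$$
Let $P$ be the orthogonal projector onto $\mathcal U$, and put $u=\bar g/\|\bar g\|$. By (3),
$$\Big\|\frac{PQ(w+q/\|q\|)}{\sqrt\varphi}\Big\|\le0.11,\qquad \Big\|u-\frac{PQQ^{\mathrm T}u}{\sqrt\varphi\,\|Q^{\mathrm T}u\|}\Big\|\le0.17.$$
Also $\|\hat g/\|\hat g\|-u\|\le0.01$. Including the rounding error, these estimates give
$$\|P(z^+-x^+)\|\le0.3\rho\sqrt\varphi.$$
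By (3), some $w'$ with $\|w'\|\le1/2$ therefore satisfies $P(x^++\rho Qw')=Pz^+$. On $\mathcal B_R$, the value of $f$ depends only on this projection, so (8) is restored.

Lemma 1 proves the accuracy. By Proposition 1 and (7), the memory is at most $md$ bits. The number of queries is $O(kb^2N)$, which is the stated bound. ∎

## C Details of the restarted method

### C.1 A subspace at every point

**Lemma 2.** *Let $f$ satisfy property 2 of Definition 2. Fix $x$, $h>0$ and $G\ge\|g(x)\|$. Let $n\ge k\ln(1+G/\sqrt{Lh})$ be a positive integer. There is a subspace $V$ of dimension at most $n$ such that, whenever $\|g(z)\|\le G$,*
$$\operatorname{dist}(g(z),V)\le C\sqrt{nL/h}\,\big(f(x)-\ell_z(x)+h\big).$$

*Proof.* Define
$$\chi(\xi)=f(x+\xi)-\ell_x(x+\xi),\qquad D_z=f(x)-\ell_z(x),\qquad u_z=\frac{h\,(g(z)-g(x))}{D_z+h}.$$
Both $\chi$ and $D_z$ are nonnegative. Convexity gives $(g(z)-g(x))^{\mathrm T}\xi\le\chi(\xi)+D_z$. Consequently
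$$u^{\mathrm T}\xi\le\chi(\xi)+h,\qquad\|u\|\le2G\tag{10}$$
holds for every $u=u_z$ under consideration.

Take $n$ linearly independent vectors of this form. Let $W$ be their span, and let $S$ be their convex hull with the origin. Then (10) holds on all of $S$.

Put $t=2\sqrt{h/L}$. Pointwise convergence of convex functions is locally uniform. Hence there is a convex $C^2$ function $\chi'$, within $h/4$ of $\chi$ on $\mathcal B_t$, whose Hessians have at most $k$ eigenvalues above $L$. Let $\psi$ be the restriction of $\chi'+\frac L2\|\cdot\|^2$ to $W$. For $u\in S$ and $\xi\in W$ with $\|\xi\|=t$,
$$\psi(\xi)-u^{\mathrm T}\xi\ge3h/4>\psi(0).$$
Thus $S=\nabla\psi(X)$ for a set $X\subset W\cap\mathcal B_t$.

By interlacing, $H=\nabla^2\psi$ has at most $k$ eigenvalues above $2L$. With $\Gamma=2L+2G/t$, it follows that
$$\det H\le(\Gamma/2L)^k(2L)^n\det(I+H/\Gamma).$$
The map $\xi\mapsto\xi+\nabla\psi(\xi)/\Gamma$ is injective and sends $X$ into $\mathcal B_{2t}$. Changing variables twice gives
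$$\operatorname{vol}(S)=\int_X\det H\le(4\mathrm eLt)^n\omega_n,$$
where $\omega_n\le(2\pi\mathrm e/n)^{n/2}$ is the volume of the unit ball. The parallelepiped on the chosen vectors therefore has volume $n!\operatorname{vol}(S)\le(C\sqrt{nLh})^n$.

Now select vectors $u_z$ successively, each farther than $C\sqrt{nLh}$ from the span of its predecessors. Fewer than $n$ can be selected. When no further choice is possible, their span together with $g(x)$ is the required subspace. ∎

### C.2 Proof of Theorem 2

Normalize $\mu=1$. Stage $i\ge0$ starts from a point $o$ within distance $R_i=2^{-i}$ of $x^*$ and works with the function $f(o+R_i\,\cdot)/R_i^2$, which we again call $f$. The curvature bounds are unchanged, and subgradients at $z$ have norm at most $3\Lambda(1+\|z\|)/R_i$.

We solve each stage to accuracy $\epsilon_0=1/32$. Strong convexity then puts the result within distance $1/4$ of the rescaled minimizer, which leaves room to round the next center. After $O(b)$ stages, the original error is at most $\epsilon$.

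Take $p$ as in (7), and set
$$n=\lceil Ckb\rceil,\quad N=\big\lceil Cb\sqrt{nL/\varphi}\big\rceil,\quad h=\frac{\epsilon_0}{80N},\quad\iota=C\sqrt{nL/h},\quad\rho=\frac1{18\iota}.$$
All query points have norm $O(N)$, so we may take $G=C\Lambda N/R_i=2^{O(b)}$. Lemma 2 then gives Assumption 1. With a large enough constant in $N$, the numerical hypotheses of Lemma 1 hold for accuracy $\epsilon_0$.

The subspace $V$ is determined before the current $Q$ is drawn. There are $2^{O(b)}$ iterations in total, so (3) holds in all of them with probability at least $2/3$. By convexity of the distance, $\operatorname{dist}(\bar g,V)\le\iota(D+h)$. Hence
$$\|Q^{\mathrm T}\bar g\|\ge0.9\sqrt\varphi\,\|\bar g\|-2\iota(D+h).$$
Substituting this into (2) gives
$$f(z^+)\le\min\{\ell(x),\ell(v)\}-r\|\bar g\|+D/2+3h.$$
For $0\le\alpha\le1/2$, the minimum is at most $(1-\alpha)f(x)+\alpha\ell(v)-D/2$. Round $z^+$ to $x^+$ so that $f(x^+)\le f(z^+)+h$. Then (6) holds for $\Delta=f(x)-f^*$, and Lemma 1 completes the stage.

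By Proposition 1, the memory is at most $md$ bits, and the total number of queries is $O(nb^3N)$. ∎

## D Details of the lower bound

The notation in this appendix is local, and $o(1)$ refers to $k\to\infty$. We construct functions in $\mathcal L(2k,R)$, allowing $10\le R\le2\sqrt k$, and in $\mathcal S(3k,\mu,2\mu,k^5\mu)$. Rescaling $k$ changes only the constants. We fix the algorithm's seed and assume that it makes $T\le k^2$ queries.

### D.1 The hard function

For an integer $1\le J\le k/4$, set
$$\gamma=\frac1{2\sqrt J},\quad\delta=\frac\gamma{4J},\quad\theta=\frac\delta{20R},\quad\eta=\frac{16000R}\delta,\quad K=\frac{4\eta\sqrt k}\theta.$$
Also put
$$W=\frac{\delta^2d}{R^2}=\frac d{64J^3R^2}\ge\frac k4.$$
Draw independent vectors $u_1,\dots,u_k,e_1,\dots,e_J\sim\mathcal N(0,I_d/d)$ and $c_1,\dots,c_J\sim\mathcal N(0,I_k/k)$. With $U=(u_1,\dots,u_k)$ and $v_j=e_j+\eta Uc_j$, define
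$$F(x)=\max\Big\{K\|U^{\mathrm T}x\|_\infty-\gamma,\ \ \max_{j\le J}(v_j^{\mathrm T}x-j\delta),\ \ \gamma\Big(\frac{2\|x\|^2}{R^2}-4\Big)\Big\}.$$
The pieces of $F$ are $2k$ *barriers*, $J$ *links* and one *wall*. The oracle returns the value and gradient of the first maximal piece in a fixed order.

Let $\mathcal G$ be the event that all singular values of $(U,e_1,\dots,e_J)$ lie in $[1/2,2]$ and all $\|c_j\|\le2$. Standard Gaussian estimates give $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, the equations $U^{\mathrm T}x=0$ and $e_j^{\mathrm T}x=-\gamma$ $(j\le J)$ have a solution in $\mathcal B_1$. It minimizes $F$, with value $-\gamma$. The wall is inactive on $\mathcal B_R$, and $F(0)=-\delta$. Hence
$$\frac{F+\delta}{2K}\in\mathcal L(2k,R).$$
Since $\gamma/K\ge ck^{-5}$, accuracy $k^{-6}$ for this function implies
$$F(\hat x)\le-\gamma/2.\tag{11}$$

For the second class, take $R=10$ and $\mu=\gamma/4$, and use $F+\delta+\frac\mu2\|\cdot\|^2$. Replacing the maximum by log-sum-exp gives smooth approximations. Their Hessians are sums of a positive semidefinite matrix of rank at most $2k+J$ and a matrix between $\mu I$ and $2\mu I$. On $\mathcal G$, the minimizer lies in $\mathcal B_1$, and the subgradient bound holds with $\Lambda=2K\le k^5\mu$. Accuracy $\mu$ again implies (11). The oracle is simulated by that of $F$, and other values of $\mu$ follow by scaling.

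It therefore suffices to bound the probability of (11).

### D.2 The links appear in order

Say that $x$ *passes link* $j$ if $\|x\|\le2R$ and $e_j^{\mathrm T}x\le-\delta/2$. Let $\tau_j$ be the first time that link $j$ is returned, with $\tau_j=\infty$ if it never is. Regard the output as query number $\tau_{J+1}:=T+1$.

**Lemma 3.** *Outside an event of probability $o(1)$, condition (11) implies that $\tau_1<\dots<\tau_{J+1}$ and that query $\tau_{j+1}$ passes link $j$ for each $j\le J$.*

*Proof.* Up to and including time $\tau_j$, the queries agree with those of the run in which link $j$ is deleted. That run is independent of $(e_j,c_j)$. Except with probability $2J(T+1)\exp(-W/800)=o(1)$, all these queries therefore satisfy
$$|e_j^{\mathrm T}x|\le\theta\|x\|.\tag{12}$$
In particular, none of them passes link $j$. Assume (12) for every $j$, and assume $\mathcal G$.

Let $x$ be query $\tau_j<\infty$, where $j\le J$, and put $y=K\|U^{\mathrm T}x\|_\infty$. For every $i$,
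$$|(v_i-e_i)^{\mathrm T}x|\le\theta y/2.\tag{13}$$
Link $j$ dominates the barriers, so $y\le2(\gamma+\theta\|x\|)$. Its value is therefore at most $2\theta\|x\|$. The wall exceeds this quantity when $\|x\|>2R$. Thus $\|x\|\le2R$ and $y\le2$.

If $j\ge2$, comparison with link $j-1$ now gives
$$e_{j-1}^{\mathrm T}x\le2R\theta+2\theta-\delta\le-\delta/2.$$
So $x$ passes link $j-1$, and consequently $\tau_{j-1}<\tau_j$.

Finally, (11) implies $\|\hat x\|\le2R$, $K\|U^{\mathrm T}\hat x\|_\infty\le\gamma/2$ and $v_J^{\mathrm T}\hat x\le-\gamma/4\le-\delta$. By (13), the output passes link $J$. Hence $\tau_J<T+1$, and the claim follows by backward induction. ∎

### D.3 Each link needs many queries

Put $q=\lfloor k/4\rfloor$.

**Lemma 4.** *Suppose that $W\ge C(M/k+k\ln k)$, and fix $j\le J$. The following event has probability at most $3k^22^{-k}$: the times satisfy $\tau_1<\dots<\tau_{J+1}$, query $\tau_{j+1}$ passes link $j$, and $\tau_{j+1}-\tau_j\le q$.*

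*Proof.*

**Replaying the algorithm.** Let $\sigma$ specify a time and a memory state. Let $S\subset\{1,\dots,k\}$ have size $q$. Let $\pi$ be a list of at most $q$ pieces, each of which is the wall, a link with index at most $j$, or a barrier with index in $S$. There are at most $(4k)^k$ such lists.

Start the algorithm from $\sigma$, and answer its queries with the pieces listed in $\pi$, whether or not they are maximal. Its next query is a function
$$X_{\sigma,\pi}\big((u_i)_{i\in S},v_1,\dots,v_j\big).$$
Let $\mathcal D$ denote all the random data except $(e_j,c_j)$, and define
$$P_{\sigma,S}=\Pr\big(X_{\sigma,\pi}\text{ passes link }j\text{ for some }\pi\mid\mathcal D\big).$$
With $\beta=4^{-k}$, we claim that
$$\Pr\big(P_{\sigma,S}\ge2\beta\text{ for some }\sigma,S\big)\le2^{-k}.\tag{14}$$

**Many copies of one link.** Fix $\sigma$ and $S$. Draw $q$ independent copies $(e^{(i)},c^{(i)})$ of $(e_j,c_j)$. Let $A_i$ be the event in the definition of $P_{\sigma,S}$ when copy $i$ is used as link $j$.

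Let $Z_i\subset\mathbb R^k$ be the span of the coordinate vectors indexed by $S$, the vectors $c_1,\dots,c_{j-1}$, and $c^{(1)},\dots,c^{(i-1)}$. Its codimension is at least $k/4$. Let $B_i$ be the event $\operatorname{dist}(c^{(i)},Z_i)\ge10^{-3}$.

A chi-squared variable with $\nu$ degrees of freedom is at most $t\le\nu$ with probability at most $(\mathrm et/\nu)^{\nu/2}$. Given $\mathcal D$ and the earlier copies, $B_i$ thus fails with probability at most $(4\mathrm e\cdot10^{-6})^{k/8}\le\beta$. It follows that
$$\Pr\Big(\bigcap_{i\le q}(A_i\cap B_i)\Big)\ge\mathbb E\,(P_{\sigma,S}-\beta)_+^q.\tag{15}$$

For an upper bound, we reveal $U$ gradually. Condition on $(e_t,c_t)_{t<j}$, the earlier copies, $c^{(i)}$, and the restriction of $U$ to $Z_i$. These data determine $B_i$ and all the earlier events.

On $B_i$, the new link vector equals a known vector plus
$$Y=e^{(i)}+s\xi,\qquad s\ge10^{-3}\eta,$$
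where $e^{(i)}$ and $\xi$ are conditionally independent with law $\mathcal N(0,I_d/d)$. Each replayed query is a function of $Y$ and the conditioning data. Gaussian conditioning gives
$$e^{(i)}=\frac Y{1+s^2}+e',$$
where $e'$ is centered Gaussian, is independent of $Y$, and has covariance at most $I_d/d$.

Except with probability $\exp(-d/2)$, the first term has norm at most $2/s\le\delta/(8R)$. A query $X$ can then pass the link only if $\|X\|\le2R$ and $e'^{\mathrm T}X\le-\delta/4$. The conditional probability of $A_i\cap B_i$ is therefore at most
$$\exp(-d/2)+(4k)^k\exp(-W/128)\le\beta\exp(-W/200).$$
Multiply these bounds over $i$, and apply Markov's inequality to (15). This gives
$$\Pr(P_{\sigma,S}\ge2\beta)\le\exp(-qW/200).$$
There are at most $k^22^{M+k}$ pairs $(\sigma,S)$. The hypothesis on $W$ now proves (14).

**Return to the actual run.** Just before query $\tau_j$, the state agrees with that of the run in which link $j$ is deleted. Given $\mathcal D$, there are thus at most $T$ possible values of $\sigma$. On the event in the lemma, query $\tau_{j+1}$ equals $X_{\sigma,\pi}$ for one of these values and some $S,\pi$. By (14), this event has probability at most
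$$2^{-k}+T\,2^k\cdot2\beta\le3k^22^{-k}.\qquad∎$$

### D.4 Proof of Theorem 3

Let $J=\lfloor c(k/(mR^2))^{1/3}\rfloor$, with $c$ sufficiently small. If $J\ge1$, then $W\ge M/(64c^3k)$. Since $M\ge d\ge k^5$, Lemma 4 applies. By Lemmas 3 and 4, outside an event of probability $o(1)$, condition (11) requires
$$T\ge\tau_{J+1}-\tau_1>J\lfloor k/4\rfloor.$$

If this value of $J$ is zero, the asserted bound is of order $k$. We then use $J=\lfloor k/4\rfloor$ instead, and Lemma 3 alone shows that (11) requires $T\ge J$ outside an event of probability $o(1)$.

These estimates are uniform in the seed. An algorithm making fewer queries therefore satisfies (11) with probability $o(1)$ on the random instance. A correct algorithm satisfies it with probability at least $\frac23\Pr(\mathcal G)$, which is a contradiction for large $k$. ∎

## E Limitations

The tradeoff is tight, up to logarithms, for $\mathcal L(k,R)$ when $d$ is polynomially larger than $k$. It does not settle the case $d=k$ posed in [17]. For $\mathcal S(k,\mu,2\mu,\Lambda)$ with minimal memory, our bounds place the exponent of $k$ between $4/3$ and $2$. The hard functions are nonsmooth, and we do not know whether the penalty persists for smooth functions with exact gradients.

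The model counts queries and the bits retained between them. It does not charge for the random seed or for computation between queries, and it excludes registers of infinite precision. Algorithm 1 uses exact centroids and dense random sketches, and we have not tested a practical implementation.
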